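\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the convergence rates of Bayesian warped wavelet estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of Pham Ngoc's two theorems on posterior median
estimators for regression in random design. For Gaussian priors with
small variance, a moment computation suffices, and it saves a
logarithmic factor. For Gaussian priors with large variance, one
self-normalized deviation bound completes the proof of the adaptive
rate $(\log n/n)^{2s/(2s+1)}$, for every $s>0$. The statement of this
second theorem omits two conditions on which its original proof
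relies: the regression function must be bounded and the prior must be
sparse enough. We make both explicit and show that the theorem is
false without either one.
\end{abstract}

\noindent{\bf Key words and phrases:} random design regression, warped
wavelets, posterior median, self-normalization

\medskip
\noindent{\bf MSC Subject Classification} 62G08 62G20 62C10

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
Y_i=f(X_i)+\eps_i,\qquad 1\le i\le n.
\end{equation}
The $X_i$ are independent with a known density $g\ge m>0$ on $[0,1]$.
The $\eps_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$,
and are independent of the design. The function $f$ is to be estimated
in $\mathbb L_2[0,1]$.

Kerkyacharian and Picard \cite{KP} treated this problem by hard
thresholding in a wavelet basis warped by the design; see also Kulik
and Raimondo \cite{KR}. Pham Ngoc \cite{PN} replaced hard thresholding
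by the posterior median under a mixture of a Gaussian law and a point
mass at zero. Theorem 1 of \cite{PN} concerns the small variance
priors of Abramovich \textit{et al.} \cite{AAA,ASS}. Theorem 2 of
\cite{PN}, the main result, gives an adaptive rate for the large
variance priors of Autin \textit{et al.} \cite{APR}. The difficulty is
that the posterior median is computed with a random noise level, so
that its threshold is random too. The proofs in \cite{PN} work on an
event where this noise level is controlled and split the risk into
many terms. They use weighted norm inequalities from \cite{KP} and
weak Besov spaces, and the last step is referred to the proof of a
theorem in \cite{APR}.

Our proof has two ingredients. The first is a pointwise bound for the
posterior median which is \textit{affine in the random variance}
(Lemma \ref{median}). It can be integrated directly, and this already
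proves the first theorem. The second is a deviation bound for the
\textit{ratio} of an empirical coefficient to its own noise level
(Lemma \ref{ratio}), which shows that small coefficients are rarely
kept. The adaptive rate then follows by cutting the sum at one
resolution level. The only outside result needed for these upper
bounds is Bernstein's inequality.

Several ideas are borrowed. Lemma \ref{median} is a version, for
Gaussian priors, of the bounded shrinkage property of Johnstone and
Silverman \cite{JS}. Related threshold estimates and the comparison
with a linear rule appear in \cite{AAA,PN}. Bounding the risk of a
coefficient by the smaller of its square and $\log n/n$ goes back to
Donoho and Johnstone \cite{DJ}. As in \cite{KP,PN}, we treat the
design by Bernstein's inequality and the errors by conditioning.

Section 2 describes the estimators and Section 3 the function classes.
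The theorems are stated in Section 4. Section 5 shows that the
conditions we attach to the adaptive theorem cannot be removed. The
proofs are collected in the Appendix.

\section{Methodology}

\subsection{Warped bases}

Let $\psi$ be a bounded, compactly supported orthonormal wavelet, so
that $\int\psi=0$ and $\int\psi^2=1$. For $j\ge0$ and $0\le k<2^j$,
let $\psi_{jk}$ be the $1$-periodization of $2^{j/2}\psi(2^j\cdot-k)$.
Together with $\psi_{-1,0}=1$, these functions form an orthonormal
basis of $\mathbb L_2[0,1]$. As $\psi$ is bounded with compact
support, there is $A=A(\psi)\ge2$ such that for all $j\ge-1$
\begin{equation}\label{local}
\sum_k\psi_{jk}^2\le A2^j,\qquad
\mathrm{Leb}\{y\in[0,1]:\psi_{jk}(y)\ne0\}\le A2^{-j}.
\end{equation}
Put $G(x)=\int_0^xg$, $F=f\circ G^{-1}$ and $U_i=G(X_i)$. The $U_i$
are uniform on $[0,1]$ and $Y_i=F(U_i)+\eps_i$. The coefficients of
$f$ in the warped basis $\{\psi_{jk}(G)\}$ and their unbiased
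estimates are
$$
\beta_{jk}=\int_0^1F\psi_{jk},\qquad
\hat\beta_{jk}=\frac1n\sum_{i=1}^n\psi_{jk}(U_i)Y_i .
$$

\subsection{Priors and estimators}

The prior on $\beta_{jk}$ is $\pi_jN(0,\tau_j^2)+(1-\pi_j)\delta_0$.
Write
$$
w_j=\frac{\pi_j}{1-\pi_j},\qquad
\gamma_{jk}^2=\frac{\sigma^2}{n^2}\sum_{i=1}^n\psi_{jk}^2(U_i),\qquad
b_{jk}=\frac{\tau_j^2}{\tau_j^2+\gamma_{jk}^2}.
$$
With $\Phi$ the standard normal distribution function, the posterior
median rule of \cite{PN} is
\begin{equation}\label{rule}
\tilde\beta_{jk}=\mathrm{sign}(\hat\beta_{jk})
\left[b_{jk}|\hat\beta_{jk}|-\gamma_{jk}\sqrt{b_{jk}}\;
\Phi^{-1}\Big(\frac{1+\min(\eta_{jk},1)}2\Big)\right]_+,
\end{equation}
where
\begin{equation}\label{eta}
\eta_{jk}=\frac1{w_j}\Big(1+\frac{\tau_j^2}{\gamma_{jk}^2}\Big)^{1/2}
\exp\Big(-\frac{b_{jk}\hat\beta_{jk}^2}{2\gamma_{jk}^2}\Big).
\end{equation}
If $\gamma_{jk}=0$, then $\hat\beta_{jk}=0$ and we set
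$\tilde\beta_{jk}=0$. The estimator of $f$ is
$$\tilde f=\sum_{j\le J}\sum_k\tilde\beta_{jk}\psi_{jk}(G).$$
Since $g\ge m$, the change of variable $y=G(x)$ and Parseval's
identity give
\begin{equation}\label{parseval}
m\|\tilde f-f\|_2^2\le\int_0^1(\tilde f-f)^2g
=\sum_{j\le J}\sum_k(\tilde\beta_{jk}-\beta_{jk})^2
+\sum_{j>J}\sum_k\beta_{jk}^2 .
\end{equation}

\subsubsection{Gaussian priors with small variance}

Fix $c_1,c_2>0$, $\alpha>1$ and $\alpha'\ge0$. We write $\hat f$ for
the estimator with
\begin{equation}\label{small}
\tau_j^2=c_12^{-j\alpha},\quad \pi_j=\min(1,c_22^{-j\alpha'}),\quad
2^J\le(2n/3)^{1/\alpha}<2^{J+1}.
\end{equation}

\subsubsection{Gaussian priors with large variance}

Fix $q_1\ge q_2>0$. We write $\check f$ for the estimator with
$w_j=w(n)$ and, for large $n$,
\begin{equation}\label{large}
\tau_j^2=\frac1{\sqrt{n\log n}},\quad
n^{-q_1/2}\le w(n)\le n^{-q_2/2},\quad
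2^J\le\frac n{\log n}<2^{J+1}.
\end{equation}

\section{Functional spaces}

For $s,R>0$, the Besov ball $B^s_{2,\infty}(R)$ consists of the
functions $F$ whose coefficients satisfy
\begin{equation}\label{besov}
\sum_k\beta_{jk}^2\le R^22^{-2js}\qquad\text{for all }j\ge-1.
\end{equation}
On this ball, with $C=C(s,R)$,
\begin{equation}\label{tail}
\|F\|_2^2\le C,\qquad \sum_{j>l}\sum_k\beta_{jk}^2\le C2^{-2ls}.
\end{equation}
For $M>0$ let
$B^s_{2,\infty}(R,M)=\{F\in B^s_{2,\infty}(R):\|F\|_\infty\le M\}$.
When $s>1/2$ the bound on $\|F\|_\infty$ is no restriction. Indeed,
by \eqref{local} and the Cauchy--Schwarz inequality at each level,
\begin{equation}\label{embed}
B^s_{2,\infty}(R)=B^s_{2,\infty}(R,M)\quad\text{for}\quad
M=R\sqrt A\sum_{j\ge-1}2^{j(1/2-s)}.
\end{equation}

\section{Minimax performances of the procedures}

\subsection{Bayesian estimators with small prior variance}

\begin{theorem}\label{T1}
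In model \eqref{model}, with the choice \eqref{small}, for all $s,R>0$,
$$
\sup_{F\in B^s_{2,\infty}(R)}\E\|\hat f-f\|_2^2
=\mathcal O\big(n^{-(1-1/\alpha)}\log n+n^{-2s/\alpha}\big).
$$
\end{theorem}

This contains Theorem 1 of \cite{PN}, which has $\log^2n$ in place of
$\log n$ and assumes $\alpha\ge s$. Balancing the two powers of $n$
gives the following.

\begin{coro}
For $\alpha=2s+1$, the maximal risk of $\hat f$ over
$B^s_{2,\infty}(R)$ is $\mathcal O(n^{-2s/(2s+1)}\log n)$.
\end{coro}

\subsection{Bayesian estimators with large prior variance}

Let $\kappa=144A^4+4$. We have not tried to optimize this constant.

\begin{theorem}\label{T2}
Consider model \eqref{model} with the choice \eqref{large}. Let
$s,R,M>0$ and
$$\rho=\min\Big(1,\frac{q_2}{\kappa(1+M^2/\sigma^2)}\Big).$$
There is a constant $C$ such that, for $n$ large enough,
$$
\sup_{F\in B^s_{2,\infty}(R,M)}\E\|\check f-f\|_2^2
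\le C\Big(\frac{\log n}n\Big)^{2s/(2s+1)}+Cn^{-\rho}.
$$
In particular, the maximal risk is
$\mathcal O\big((\log n/n)^{2s/(2s+1)}\big)$ as soon as
\begin{equation}\label{sparse}
q_2\ge\kappa\,\frac{2s}{2s+1}\Big(1+\frac{M^2}{\sigma^2}\Big).
\end{equation}
\end{theorem}

A single choice $q_2\ge\kappa(1+M^2/\sigma^2)$ therefore adapts to all
$s>0$ and $R>0$. For $s>1/2$, \eqref{embed} shows that the theorem
covers the whole ball $B^s_{2,\infty}(R)$.

The estimator, the rate and the range of $s$ are those of Theorem 2 of
\cite{PN}. That statement mentions neither $M$ nor a lower bound on
$q_2$, but its proof needs both. The bounds in the proof of Lemma 4 of
\cite{PN} depend on $\|f\|_\infty$, and the threshold constant there
is taken large in terms of $\|f\|_\infty$. For the rule \eqref{rule},
this amounts to asking that $w(n)$ be small.

\section{Counterexamples and discussion}

The variance of $\hat\beta_{jk}$ contains a design term of order
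$f^2/n$, which $\gamma_{jk}^2$ ignores. Where $f$ is large, too many
null coefficients are therefore kept. The next result quantifies this.
It is in the spirit of the lower bound of Reynaud-Bouret \textit{et
al.} \cite{RRT} for a constant density and too small a threshold. It
plays no part in the proofs of the theorems.

\begin{pro}\label{lower}
Let $g\equiv1$ and $\sigma=1$. There is $K=K(\psi)$ with the following
property. If $f\in\mathbb L_2[0,1]$ equals a constant $H>0$ on an
interval of positive length, and $r:=K(1+q_1)/H^2\le1$, then
$$\liminf_{n\to\infty}\,n^{r}\,\E\|\check f-f\|_2^2>0.$$
\end{pro}

\textit{The prior must be sparse enough.} Let $s>0$ and $M\le R$. The
constant function $f\equiv M$ lies in $B^s_{2,\infty}(R,M)$. By
Proposition \ref{lower}, the rate $(\log n/n)^{2s/(2s+1)}$ fails for
this function unless
$$1+q_1\ge\frac1K\,\frac{2s}{2s+1}\,M^2 .$$
So for $q_1=q_2$ and large $M$, condition \eqref{sparse} is necessary
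up to a factor depending only on the wavelet.

\medskip
\textit{For $s\le1/2$ a uniform bound on $f$ is needed, whatever
$q_1,q_2$ and $R$.} Take a Lipschitz function $\chi$, supported in
$[-1/2,1/2]$ and equal to $1$ near $0$, and put
$\chi_l(y)=\chi(2^l(y-1/2))$ for $l\ge0$. At a level $j\le l$, the
function $\chi_l$ has $\mathcal O(1)$ nonzero coefficients, each
$\mathcal O(2^{j/2-l})$. At a level $j>l$ it has $\mathcal O(2^{j-l})$
of them, each $\mathcal O(2^{l-3j/2})$ because $\int\psi=0$. In both
cases their $\ell_2$ norm is $\mathcal O(2^{-j/2}2^{-|j-l|/2})$.
Summing over $l$, we find $a>0$, independent of $p$, such that
$f_p=a\sum_{0\le l<p}\chi_l$ lies in $B^s_{2,\infty}(R)$ for all $p$.
Now $f_p=ap$ near $1/2$. For large $p$, Proposition \ref{lower}
applies with $r<2s/(2s+1)$, and the rate fails for $f_p$.

\section{Appendix}

Constants $C$ may depend on the fixed parameters, but not on $n,j,k$
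or on the function in the class considered. When $(j,k)$ is fixed we
drop these indices from
$\beta,\hat\beta,\tilde\beta,\gamma,b,\eta$. We put
$$
t_n=\sqrt{\log n/n},\qquad
\Lambda_j=\log\big(4\pi_j^{-2}(1+n\tau_j^2)\big)>1 .
$$
We use Bernstein's inequality in the following form (see
\cite{Massart}, Proposition 2.8 and (2.16)).

\begin{pro}\label{bernstein}
Let $Z_1,\dots,Z_n$ be independent, with $|Z_i|\le1$ and
$\sum_i\E Z_i^2\le\mu$. For all $z>0$,
$$
\p\Big(\Big|\sum_i(Z_i-\E Z_i)\Big|\ge z\Big)
\le2\exp\Big(-\frac{z^2}{2(\mu+z/3)}\Big).
$$
In particular, if $z=3\sqrt{\mu x}$ with $0<x\le\mu$, this probability
is at most $2e^{-2x}$.
\end{pro}

\begin{lem}\label{median}
The median $\tilde\beta$ lies between $0$ and $b\hat\beta$, and it
vanishes if $\hat\beta^2\le2\gamma^2\log(1/w_j)$. Moreover,
\begin{equation}\label{affine}
(\tilde\beta-b\hat\beta)^2\le\Lambda_j\gamma^2+1/n .
\end{equation}
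\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{median}}]
We may assume $\gamma>0$. The first claim is read off \eqref{rule}.
The condition in the second claim forces $\eta\ge1$, hence
$\tilde\beta=0$.

If $\eta\le1/2$, then
$|\tilde\beta-b\hat\beta|\le\gamma\Phi^{-1}(3/4)\le\gamma$ and
\eqref{affine} holds. If $\eta>1/2$, take logarithms in \eqref{eta}
and use $w_j\ge\pi_j$:
$$
(\tilde\beta-b\hat\beta)^2\le b\hat\beta^2
\le\gamma^2\log\Big(\frac4{\pi_j^2}\Big(1+\frac{\tau_j^2}{\gamma^2}\Big)\Big)
\le\Lambda_j\gamma^2+\gamma^2\log\Big(1+\frac1{n\gamma^2}\Big).
$$
The last step is $1+yz\le(1+y)(1+z)$ with $y=n\tau_j^2$ and
$z=1/(n\gamma^2)$. The last term is at most $1/n$.
\end{proof}

\begin{lem}\label{risk}
If $F\in\mathbb L_2[0,1]$ and $2^j\le n$, then
$$
\E(\tilde\beta-\beta)^2\le
C\Big(\frac{\Lambda_j}n+\frac1n\int_0^1\psi_{jk}^2F^2
+\frac{\beta^2}{n^2\tau_j^4}\Big).
$$
\end{lem}

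\begin{proof}[\textbf{Proof of Lemma \ref{risk}}]
Write
$\tilde\beta-\beta=(\tilde\beta-b\hat\beta)+b(\hat\beta-\beta)-(1-b)\beta$.
Since $0\le b\le1$ and $1-b\le\gamma^2/\tau_j^2$, \eqref{affine} gives
$$
(\tilde\beta-\beta)^2\le3\big(\Lambda_j\gamma^2+1/n
+(\hat\beta-\beta)^2+\beta^2\gamma^4/\tau_j^4\big).
$$
Now take expectations. We have $\E\gamma^2=\sigma^2/n$ and
$\E(\hat\beta-\beta)^2\le n^{-1}(\sigma^2+\int\psi_{jk}^2F^2)$. By
\eqref{local}, $\int\psi_{jk}^4\le A2^j\le An$, so that
$\E\gamma^4\le\sigma^4n^{-4}(n\int\psi_{jk}^4+n^2)\le C/n^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Under \eqref{small} we have $2^J\le n$ and $\Lambda_j\le C\log n$ for
$j\le J$. Also $\sum_k\int\psi_{jk}^2F^2\le A2^j\|F\|_2^2$ by
\eqref{local}. Insert Lemma \ref{risk} in \eqref{parseval} and use
\eqref{besov} and \eqref{tail}:
$$
\E\|\hat f-f\|_2^2\le C\Big(\frac{2^J\log n}n
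+\frac1{n^2}\sum_{j=-1}^J2^{2j(\alpha-s)}+2^{-2Js}\Big).
$$
Recall that $2^J\asymp n^{1/\alpha}$. The middle term is
$\mathcal O(n^{-2s/\alpha})$ if $\alpha>s$ and
$\mathcal O(n^{-2}\log n)$ otherwise, and the theorem follows.
\end{proof}

The next lemma needs no lower bound on $\gamma$. If the support of
$\psi_{jk}$ is expected to contain many design points, then $\gamma$
is concentrated. If not, the Cauchy--Schwarz inequality is enough.

\begin{lem}\label{ratio}
If $\|F\|_\infty\le M$, $0<x\le n2^{-j}$ and $\beta^2\le M^2x/n$, then
$$
\p\big(\hat\beta^2>\kappa(1+M^2/\sigma^2)\,\gamma^2x\big)\le8e^{-2x}.
$$
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{ratio}}]
Put $u_i=\psi_{jk}(U_i)/\sqrt{A2^j}$, $\mu=An2^{-j}\ge x$, and
$$
N=\sum_iI\{u_i\ne0\},\quad Q=\sum_iu_i^2,\quad
S=\sum_iu_iF(U_i),\quad T=\sum_iu_i\eps_i .
$$
By \eqref{local}, $|u_i|\le1$ and $\E N\le\mu$, so Proposition
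\ref{bernstein} applies to each of $N$, $Q$ and $S/M$. Moreover
$\E Q=\mu/A^2$ and $|\E S|=n|\beta|/\sqrt{A2^j}\le M\sqrt{\mu x}$.
Given the design, $T$ is centered Gaussian with variance $\sigma^2Q$.
Hence each of the four inequalities
\begin{equation}\label{four}
N\le4\mu,\quad Q\ge\frac\mu{A^2}-3\sqrt{\mu x},\quad
|S|\le4M\sqrt{\mu x},\quad |T|\le2\sigma\sqrt{Qx}
\end{equation}
fails with probability at most $2e^{-2x}$. Suppose that they all hold.

If $\mu\ge36A^4x$, then $Q\ge\mu/(2A^2)$, and so
$S^2\le32A^2M^2Qx$. If $\mu<36A^4x$, the Cauchy--Schwarz inequality
gives $S^2\le M^2NQ\le144A^4M^2Qx$. In both cases
$$
(S+T)^2\le(12A^2M+2\sigma)^2Qx\le\kappa(M^2+\sigma^2)Qx .
$$
This proves the lemma, because $\hat\beta^2=A2^j(S+T)^2/n^2$ and
$\gamma^2=A2^j\sigma^2Q/n^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Let $j\le J$. Under \eqref{large} we have $\Lambda_j\le C\log n$ and
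$1/(n^2\tau_j^4)=t_n^2$. Both $\beta^2$ and $\int\psi_{jk}^2F^2$ are
at most $M^2$, so Lemma \ref{risk} gives
\begin{equation}\label{coarse}
\E(\tilde\beta-\beta)^2\le Ct_n^2 .
\end{equation}
We claim that also
\begin{equation}\label{fine}
\E(\tilde\beta-\beta)^2\le C\beta^2+Cn^{-1-\rho}.
\end{equation}
If $\beta^2>\rho M^2t_n^2$, this follows from \eqref{coarse}.
Otherwise Lemma \ref{ratio} applies with $x=\rho\log n\le n2^{-j}$.
Since
$$\kappa(1+M^2/\sigma^2)x\le q_2\log n\le2\log(1/w(n)),$$
Lemmas \ref{median} and \ref{ratio} yield
$\p(\tilde\beta\ne0)\le8n^{-2\rho}$. As $\tilde\beta$ lies between $0$
and $\hat\beta$,
$$
(\tilde\beta-\beta)^2\le\beta^2+(\hat\beta-\beta)^2I\{\tilde\beta\ne0\}.
$$
Now $\hat\beta-\beta$ is the mean of $n$ independent copies of the
centered variable $\xi=\psi_{jk}(U_1)Y_1-\beta$, for which
$\E\xi^2\le C$ and $\E\xi^4\le C2^j\le Cn$. Thus
$$\E(\hat\beta-\beta)^4\le n^{-3}\E\xi^4+3n^{-2}(\E\xi^2)^2\le Cn^{-2},$$
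and \eqref{fine} follows by the Cauchy--Schwarz inequality.

Let $l$ be the largest integer with $2^l\le(n/\log n)^{1/(2s+1)}$, so
that $l\le J$. In \eqref{parseval}, use \eqref{coarse} for $j\le l$,
and \eqref{fine} for the at most $2n$ coefficients with $l<j\le J$. By
\eqref{tail},
$$
\E\|\check f-f\|_2^2
\le C\Big(2^lt_n^2+\sum_{j>l}\sum_k\beta_{jk}^2+n^{-\rho}\Big)
\le C\big(t_n^{4s/(2s+1)}+n^{-\rho}\big).
$$
Finally, \eqref{sparse} implies $\rho\ge2s/(2s+1)$.
\end{proof}

It remains to justify the counterexamples of Section 5.

\begin{proof}[\textbf{Proof of Proposition \ref{lower}}]
Let
$L(\theta)=\int_{\mathbb R}(e^{\theta\psi}-1)=\theta^2/2+\mathcal O(\theta^3)$.
Choose $\theta_0\in(0,1/3]$ such that $L(\theta)\ge\theta^2/3$ and
$L(2\theta)\le3\theta^2$ on $(0,\theta_0]$. Set $K=(32A/\theta_0)^2$
and $\theta=\theta_0\sqrt r$, so that $H\theta=32A\sqrt{1+q_1}$.

Let $n$ be large and $\nu=n2^{-J}\in[\log n,2\log n)$. For some $c>0$
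independent of $n$, at least $c2^J$ of the $\psi_{Jk}$ are supported
in the interval where $f=H$. Fix one of them. Then $\beta=0$ and
$$
\hat\beta=\frac{H2^{J/2}}nD+\frac1n\sum_i\psi_{Jk}(U_i)\eps_i,
\qquad\text{where } D=2^{-J/2}\sum_i\psi_{Jk}(U_i).
$$
The identity $\E e^{\lambda D}=(1+2^{-J}L(\lambda))^n$ gives, for
large $n$,
$$
\E e^{\theta D}\ge2e^{\nu\theta^2/4},\qquad
\E e^{2\theta D}\le e^{3\nu\theta^2}\le n^r .
$$
The Paley--Zygmund inequality $\p(W\ge\E W/2)\ge(\E W)^2/(4\E W^2)$,
applied to $W=e^{\theta D}\geq 0$, yields
$\p(D\ge\nu\theta/4)\ge n^{-r}$.

The first inequality of \eqref{four} does not involve $f$. With
$x=\log n$ and $Q\le N$, it shows that $\gamma^2\le4A^2/n$ outside an
event of probability at most $2n^{-2}$. Given the design, the noise
term of $\hat\beta$ is nonnegative with probability at least $1/2$.
So, with probability at least $(n^{-r}-2n^{-2})/2\ge n^{-r}/4$,
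$$
\hat\beta\ge\frac{H\theta}4\,2^{-J/2}\ge8A\sqrt{1+q_1}\;t_n
\qquad\text{and}\qquad\gamma^2\le4A^2/n .
$$
For large $n$ we have $\Lambda_J\le(1+q_1)\log n$, and $b\ge1/2$ on
this event. There, by \eqref{affine},
$$\tilde\beta\ge b\hat\beta-3A\sqrt{1+q_1}\;t_n\ge t_n .$$
Since $g\equiv1$, Parseval's identity gives
$\E\|\check f-f\|_2^2\ge c2^Jt_n^2n^{-r}/4\ge cn^{-r}/8$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAA} F. Abramovich, U. Amato and C. Angelini. On optimality
of Bayesian wavelet estimators. \textit{Scand. J. Statist.},
31(2):217--234, 2004.

\bibitem{ASS} F. Abramovich, T. Sapatinas and B. W. Silverman. Wavelet
thresholding via a Bayesian approach. \textit{J. R. Stat. Soc. Ser.
B}, 60(4):725--749, 1998.

\bibitem{APR} F. Autin, D. Picard and V. Rivoirard. Large variance
Gaussian priors in Bayesian nonparametric estimation: a maxiset
approach. \textit{Math. Methods Statist.}, 15(4):349--373, 2006.

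\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Ideal spatial
adaptation by wavelet shrinkage. \textit{Biometrika}, 81(3):425--455,
1994.

\bibitem{JS} I. M. Johnstone and B. W. Silverman. Needles and straw in
haystacks: empirical Bayes estimates of possibly sparse sequences.
\textit{Ann. Statist.}, 32(4):1594--1649, 2004.

\bibitem{KP} G. Kerkyacharian and D. Picard. Regression in random
design and warped wavelets. \textit{Bernoulli}, 10(6):1053--1105,
2004.

\bibitem{KR} R. Kulik and M. Raimondo. Wavelet regression in random
design with heteroscedastic dependent errors. \textit{Ann. Statist.},
37(6A):3396--3430, 2009.

\bibitem{Massart} P. Massart. \textit{Concentration Inequalities and
Model Selection}. Lecture Notes in Mathematics 1896, Springer, 2007.

\bibitem{PN} T. M. Pham Ngoc. Regression in random design and Bayesian
warped wavelets estimators. arXiv:0908.2965; \textit{Electron. J.
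Stat.}, 3:1084--1112, 2009. Our numbering and comments refer to the
arXiv version.

\bibitem{RRT} P. Reynaud-Bouret, V. Rivoirard and C. Tuleau-Malot.
Adaptive density estimation: a curse of support? arXiv:0907.1794,
2009.

\end{thebibliography}

\end{document}
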